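# The Critical Dwell Time for Learning and Control while Switching Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant hands control to a new set of $m$ actuators at intervals of at least $\tau$ steps, and the controller must learn from the state what they do. We determine how small $\tau$ can be. The answer is exact for time-triggered switching, in the worst case over compact sets of generic input matrices, for every state matrix with no eigenvalue on the unit circle. If the $n_u\ge1$ unstable eigenvalues are distinct and $m\ge\sqrt{n_u}$, the critical dwell time is $\lceil2\sqrt{n_u}\rceil$, however strong or weak the instability. It is attained by a controller that uses only $\lceil\sqrt{n_u}\rceil$ actuators and knows neither the state matrix nor the switch instants. One step below it, some compact set of generic input matrices defeats every deterministic controller, even one that knows both. For repeated eigenvalues the answer is a max–min formula in the invariant factors. With Gaussian noise, scheduled switch instants, an invertible state matrix and input matrices of full column rank, we also obtain regret $\tilde O(\sqrt T+n_s)$ for $n_s$ switches at the critical dwell time, without an initial stabilizing gain.

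## I. Introduction

Over-actuated systems change their active actuators for several reasons. A time-triggered protocol (TTP) follows a schedule, fault-tolerant control (FTC) bypasses failed hardware, and moving target defense (MTD) switches as often as it safely can. When the plant is unknown, the controller has only the time between two switches to learn the new actuators and use them.

Chekan and Langbort [1] posed this problem in the linear quadratic setting. Their algorithm carries what it has learned from one mode to the next. Given an initial stabilizing gain, it has regret of order $n_s\sqrt T$, up to logarithms. Its stability rests on a sufficient dwell time that grows without limit with the assumed bound on the optimal cost. This leaves open how fast switching can be, and how much of the delay is saved by carrying knowledge across modes.

Related work also gives sufficient conditions. The data-driven controllers of [2], [3] stabilize unknown switched systems when switching is slow relative to plant-dependent constants. The algorithm of [4] estimates safe dwell times online. Regret $\tilde O(\sqrt{n_sT})$ is obtained in [5] for piecewise constant dynamics, given a stabilizing gain at every step. For a fixed plant, [6] and [7] find shortest experiments for identification and stabilization, and [8] shows that the learning transient can be exponential in the dimension. Exact limits are known for other kinds of uncertainty, including Markov jumps among known models [9] and a scalar random input gain [10].

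We give an exact answer for actuator switching. Suppose the eigenvalues are distinct. A controller can test $r$ actuators in $r$ steps and use them for the remaining $\tau-r$ steps. This gives $r(\tau-r)\le\lfloor\tau^2/4\rfloor$ degrees of freedom, enough to cancel that many modes.

One might expect to do twice as well. Tests can be arbitrarily small, so a controller can use each actuator as soon as it is known while testing the next. That gives about $\tau^2/2$ degrees of freedom. Our main result shows that the extra ones cannot improve the worst-case growth rate. The early inputs would have to be coordinated with actuators that have not yet been tested. With enough actuators, the best worst-case growth rate is exactly the modulus of eigenvalue number $\lfloor\tau^2/4\rfloor+1$, in order of decreasing modulus.

The result also prices the transfer of knowledge. Each active actuator that is already known saves exactly one step of dwell time, up to $\lceil\sqrt{n_u}\rceil$ of them.

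Several tools are borrowed. Cycling through finitely many candidate controllers goes back to Fu and Barmish [11]. Fast contraction is used to offset switching in [12]. Choosing inputs online to keep the data independent appears in [2], [6]. Exposing a Gaussian matrix one query at a time is a standard device, used for control in [8]. Recovering $B$ from closed-loop data and knowledge of $A$ follows [13].

Section II states the problem and Section III gives the algebraic preliminaries. Section IV describes the algorithms, and Section V states the stability and regret results. Section VI removes the need to know the switch instants. Section VII gives numerical values and Section VIII concludes. Proofs are in the appendices.

## II. Problem Statement

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $e_i$ for the coordinate vectors, $B_{[r]}$ for the first $r$ columns of $B$, and $\dagger$ for the pseudoinverse. A property holds for *generic* $B$ if it holds outside a proper algebraic subset.

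Consider

$$x_{t+1}=Ax_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$

The matrix $A$ is fixed. The columns of $B_t$ are the active actuators. The sequence $(B_t)$ has *dwell time* $\tau$ if it is constant on consecutive intervals, called *epochs*, each of at least $\tau$ steps.

At time $t$ the controller has seen $x_0,\dots,x_t$ and the first $m_0$ columns of $B_0,\dots,B_t$. Here $0\le m_0\le m$ counts the active actuators that are known in advance, and the basic case is $m_0=0$. Except in Section VI, the switch instants are given beforehand, as in the TTP setting of [1]. Controllers are arbitrary causal Borel maps. A randomized controller also uses an independent seed.

In [1], $B_t$ is a submatrix of a fixed pool of actuators. We let $B_t$ range over a compact set, so our guarantees are uniform in the size of the pool. Corollary 2 returns to finite pools.

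**Definition 1.** A dwell time $\tau$ is *sufficient* for $A$ if there is a set $\mathcal G\subset\mathbb R^{n\times m}$ of full Lebesgue measure with the following property. For every compact $\mathcal B\subset\mathcal G$, some deterministic controller keeps the state bounded for all $x_0$, all bounded disturbances, and all sequences in $\mathcal B$ with dwell time $\tau$. The *critical dwell time* is the least sufficient $\tau\ge1$, or $\infty$ if there is none.

For the regret results, fix $Q,R\succ0$ and let $w_t$ be i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Let $K_*(A,B)$ and $J_*(A,B)$ be the optimal gain and average cost. As in [1],

$$\mathrm{Reg}_T=\sum_{t<T}\Big(\mathbb E\big[x_t^\top Qx_t+u_t^\top Ru_t\big]-J_*(A,B_t)\Big).$$

## III. Preliminaries

### A. Invariant factors and the threshold

Fix $\rho>0$. Restrict $A$ to its generalized eigenspaces with $|\lambda|\ge\rho$. Let $\psi_1,\dots,\psi_q$ be the nonconstant invariant factors of this restriction, ordered so that $\psi_{i+1}$ divides $\psi_i$. Put $\psi_i=1$ for $i>q$, and define

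$$d_i=\deg\psi_i,\qquad X_j=\operatorname{range}\psi_j(A),\qquad D_{j,r}=\sum_{i=1}^r\min(d_i,d_j).$$

The subspaces $X_1\subset\dots\subset X_{q+1}=\mathbb R^n$ are $A$-invariant, and $X_1$ is spanned by the modes with $|\lambda|<\rho$. If the eigenvalues with $|\lambda|\ge\rho$ are distinct, then $q\le1$.

The threshold is

$$\boxed{\;\tau_\rho(A)=\max_{1\le j\le q}\ \min_{\max(j,m_0)\le r\le m}\Big\{r-m_0+\Big\lceil\frac{D_{j,r}}{r}\Big\rceil\Big\}\;} \tag{2}$$

An empty minimum is $\infty$, and $\tau_\rho(A)=1$ if $q=0$.

### B. Reachable subspaces

For a matrix $G$, let $\mathcal K_h(G)$ be the span of the columns of $G,AG,\dots,A^{h-1}G$. Put $\mathcal K_0(G)=\{0\}$ and $\mathcal K_\infty(G)=\bigcup_h\mathcal K_h(G)$. We use the same notation on quotient spaces, which we identify with Euclidean spaces.

**Lemma 1.** Fix $j\le q$. Let $\bar A$ be the map induced by $A$ on $Y=\mathbb R^n/X_j$, and let $G$ have $r$ columns in $Y$.

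(a) If $r\ge j$, then $\dim\big(\mathcal K_\infty(G)+X_{j+1}/X_j\big)\le D_{j,r}$.

(b) If $r\ge j$ and $rh\ge D_{j,r}$, then $\dim\mathcal K_h(G)=D_{j,r}$ for generic $G$.

(c) If $r<j$, there is $v\perp\mathcal K_\infty(G)$ such that $v,\bar A^\top v,\dots,(\bar A^\top)^{d_j-1}v$ are independent.

### C. Regular pairs

Suppose $\tau\ge\tau_\rho(A)$. Let $r_j$ be the smallest minimizer in (2), and put $h_j=\tau-(r_j-m_0)$. Then $r_jh_j\ge D_{j,r_j}$. Let $\Pi_j$ have orthonormal rows and kernel $X_j$, and set

$$\mathcal C_j(B)=\Pi_j\big[A^{h_j-1}B_{[r_j]},\ \dots,\ B_{[r_j]}\big].$$

**Definition 2.** The pair $(A,B)$ is *$(\tau,\rho)$-regular* if $\tau\ge\tau_\rho(A)$ and $\operatorname{rank}\mathcal C_j(B)=D_{j,r_j}$ for all $j\le q$.

By Lemma 1(a) this is the largest possible rank, so regularity is an open condition on $B$. Comparing dimensions also shows that a regular pair satisfies

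$$\mathcal K_{h_j}(B_{[r_j]})+X_j=\mathcal K_\infty(B_{[r_j]})+X_{j+1}. \tag{3}$$

For $q=1$, regularity says that the first $r_1$ actuators control the modes with $|\lambda|\ge\rho$ in $h_1$ steps.

## IV. Test-and-Cancel Strategy

### A. Overview

A *local controller* assumes a nominal state matrix. It tests a few actuators and uses them to move the state from $X_{j+1}$ into $X_j$. A supervisor cycles through finitely many local controllers and adjusts the size of the tests. This is Algorithm 1. Algorithm 2 uses it in place of a stabilizing gain during exploration.

### B. Main steps of the algorithms

*1) Rescaling.* Algorithm 1 operates on $\rho^{-t}x_t$ and $\rho^{-t}u_t$. These obey (1) with matrices $(A/\rho,B_t/\rho)$ and disturbance $\rho^{-t-1}w_t$. We can therefore describe it for $\rho=1$.

*2) Local controller.* It is given a matrix $A_0$, a compact set $\mathcal B_0$ such that $(A_0,B)$ is regular for all $B\in\mathcal B_0$, and a level $\beta\ge0$. All objects of Section III are computed from $A_0$. If $q=0$ or $\beta=0$, it applies zero.

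Otherwise, cut the epochs into slots with lengths in $[\tau,2\tau)$. Apply zero until the next slot begins. Then assign successive slots to $j=q,q-1,\dots,1$, and repeat this cycle. In a slot assigned to $j$:

1. For $i=m_0+1,\dots,r_j$, apply $u_t=\beta e_i$ and record $(x_{t+1}-A_0x_t)/\beta$ as a measurement of column $i$.
2. Choose $\hat B\in\mathcal B_0$ whose first $r_j$ columns are nearest, in Frobenius norm, to the known and measured ones.
3. From the current state $x$, apply the $h_j$-step input sequence $-\mathcal C_j(\hat B)^\dagger\Pi_jA_0^{h_j}x$ to the first $r_j$ actuators. Apply zero for the rest of the slot.

**Lemma 2.** There are $\omega>0$ and $C_0\ge1$ with the following property. Start the local controller at any time $s$, with $\beta\ge\|x_s\|$, on the plant $x_{t+1}=A_0x_t+B_tu_t+w_t'$, where $(B_t)$ lies in $\mathcal B_0$ and has dwell time $\tau$. If $\|w_i'\|\le\omega\beta$ for $s\le i<t$, then

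$$\|x_t\|+\|u_t\|\le C_0\beta. \tag{4}$$

For $t=s$, inequality (4) holds on any plant.

*3) Supervisor.* Let $\mathcal S$ be a known compact set of regular pairs. For each $A_0$ occurring in $\mathcal S$, choose a compact neighborhood $\mathcal B_0$ of $\{B:(A_0,B)\in\mathcal S\}$ on which regularity persists. Take $\omega$ and $C_0$ from Lemma 2.

By compactness there is $0<\delta\le\omega/(2C_0)$ such that $(A,B)\in\mathcal S$ and $\|A-A_0\|<\delta$ imply $B\in\mathcal B_0$. Finitely many of these balls cover the state matrices in $\mathcal S$. Their local controllers are the *candidates*, each with its own $\omega$, $C_0$ and $\delta$.

**Algorithm 1 (stabilization).**

1. Start the first candidate with $\beta=\|x_0\|$.
2. At each time, compute the input of the current candidate. Apply it if (4) holds.
3. Otherwise set $\beta\leftarrow\max(\beta,\|x_t\|)$, start the next candidate in cyclic order, and apply its input.

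*4) Regret minimization.* Put $L=\log T$ and $\ell_0=\lceil L^9\rceil$. The variable $\Lambda$, initially $0$, counts the samples behind the current estimate $\hat A$.

**Algorithm 2 (learning and control).** In an epoch of length $\ell$, truncated at $T$, put $\ell'=\min(\ell,\lceil\sqrt T\rceil)$. Call the epoch *long* if $\ell'\ge\max(\ell_0,2\Lambda)$.

1. *Explore* for $\ell'$ steps if the epoch is long, and for $\min(\ell,\ell_0)$ steps otherwise. Apply $u_t=\bar u_t+\eta_t$, where $\bar u_t$ comes from Algorithm 1 and the $\eta_t$ are i.i.d. $\mathcal N(0,I)$. Restart Algorithm 1 only when exploration follows exploitation.
2. Compute the least-squares estimate $(\tilde A,\hat B_0)$ from this exploration. If the epoch is long, set $\hat A=\tilde A$ and $\Lambda=\ell'$.
3. *Exploit* until the epoch ends, in phases $i=0,1,\dots$ of length $2^i\ell_0$. Apply $u_t=K_ix_t$, where $K_i$ is the optimal gain of a point of $\mathcal S$ nearest to $(\hat A,\hat B_i)$. After a complete phase, regress $x_{t+1}$ on $x_t$ over that phase to get $\hat M$, and set $\hat B_{i+1}=(\hat M-\hat A)K_i^\dagger$.
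4. The first time that $\|x_t\|>L$, restart Algorithm 1 and use it alone from then on.

## V. Performance Analysis

### A. Stability analysis

**Theorem 1 (sufficiency).** Let $\rho>0$. If $\tau\ge\tau_\rho(A)$, then $(A,B)$ is $(\tau,\rho)$-regular for generic $B$. For every compact set $\mathcal S$ of $(\tau,\rho)$-regular pairs, there is $C$ such that Algorithm 1 gives

$$\|x_t\|+\|u_t\|\le C\Big(\rho^t\|x_0\|+\max_{i<t}\rho^{t-1-i}\|w_i\|\Big). \tag{5}$$

This holds for all initial states and disturbances, all $A$, and all sequences with dwell time $\tau$ and $(A,B_t)\in\mathcal S$.

The algorithm knows $\mathcal S$. It needs neither $A$ nor a bound on the disturbance. In the converse, the controller may also know $A$ and all input matrices of past epochs.

**Theorem 2 (necessity).** Let $1\le\tau<\tau_\rho(A)$ and $0<\rho'<\rho$. Let $\mathcal G\subset\mathbb R^{n\times m}$ have full measure. There are a compact $\mathcal B\subset\mathcal G$, a nonzero linear map $\Pi$, a probability law $\mu$ on $\mathcal B$ and $\alpha>0$ such that the following holds when switches occur at the multiples of $\tau$.

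(a) Let $w=0$. For every deterministic controller and every $x_0$, some sequence in $\mathcal B$ gives, for all $N$,

$$\|\Pi x_{N\tau}\|\ge(\rho')^{N\tau}\|\Pi x_0\|. \tag{6}$$

(b) Let the input matrices of the epochs be i.i.d. with law $\mu$. Let the disturbances be symmetric, and independent of each other and of these matrices. For every randomized controller and every $N$, (6) holds with probability at least $\alpha^N$.

**Corollary 1.**

(a) If $A$ has no eigenvalue on the unit circle, its critical dwell time is $\tau_1(A)$.

(b) If in addition its $n_u\ge1$ unstable eigenvalues are distinct, then

$$\tau_1(A)=\min_{\max(1,m_0)\le r\le m}\Big\{r+\Big\lceil\frac{n_u}{r}\Big\rceil\Big\}-m_0.$$

This equals $\lceil2\sqrt{n_u}\rceil-m_0$ when $m_0\le\lceil\sqrt{n_u}\rceil\le m$.

(c) Let $A$ be any matrix with distinct eigenvalues, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put $\lambda_i=0$ for $i>n$, and

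$$k=\max_{m_0\le r\le m}r(\tau+m_0-r).$$

Every rate $\rho>|\lambda_{k+1}|$ is achievable in the sense of Theorem 1. Every positive rate $\rho'<|\lambda_{k+1}|$ can be forced in the sense of Theorem 2. If $m_0=0$ and $m\ge\tau/2$, then $k=\lfloor\tau^2/4\rfloor$.

The set $\mathcal B$ in Theorem 2 depends on $A$ and $\rho'$. A particular small set may permit faster switching. The threshold is the least dwell time that works for all compact sets of generic actuators.

**Corollary 2 (finite pools).** Let $m_0=0$, and let $A$ have no eigenvalue on the unit circle. Let each mode consist of $m$ actuators from a fixed unknown pool of $M$.

(a) Suppose the dwell time is $\tau\ge\tau_1(A)$ and the modes lie in a fixed compact set on which $(A,B)$ is $(\tau,\rho)$-regular, with $\rho<1$. Then (5) holds with $C$ independent of $M$.

(b) If $\tau<\tau_1(A)$, every set of full measure contains a compact $\mathcal B$ with the following property. For almost every $x_0$ and every deterministic controller, some pool with modes in $\mathcal B$ drives the undisturbed state to size $e^{\Omega(M/m)}$. The whole schedule of modes may be announced in advance.

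### B. Regret bound analysis

**Theorem 3.** Let $m\le n$, and let the noise be Gaussian as in Section II.

(a) Let $\mathcal S$ be a compact set of $(\tau,\rho)$-regular pairs with $\rho<1$, on which $A$ is invertible and $B$ has rank $m$. For every fixed sequence with $(A,B_t)\in\mathcal S$, dwell time $\tau$ and at most $n_s$ switches, Algorithm 2 satisfies

$$\mathrm{Reg}_T\le C(\sqrt T+n_s)\log^{10}T\qquad(T\ge T_0).$$

The constants $C$ and $T_0$ depend only on $\mathcal S,m_0,\tau,\rho,Q,R,\sigma$ and $x_0$.

(b) Let $A_0$ be invertible, and let $\rho_0$ be the smallest modulus of its eigenvalues. Suppose $\tau<\tau^*:=\tau_{\rho_0}(A_0)<\infty$. There is a compact $\mathcal B$ such that, for all large $\kappa$, the set $\{\kappa A_0\}\times\mathcal B$ satisfies the hypotheses of (a) at dwell time $\tau^*$. At dwell time $\tau$, for almost every $x_0$, every randomized controller has

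$$\mathrm{Reg}_T\ge c\,2^{n_s}-CT,\qquad T=n_s\tau+1,$$

on some sequence in this set. Here $c>0$ and $C$ do not depend on $n_s$ or the controller.

Under these hypotheses, the product $n_s\sqrt T$ of [1] becomes a sum, and no stabilizing gain is needed. The term $\sqrt T$ is in general unavoidable even without switching [14].

## VI. Modifications for the FTC and MTD Scenarios

In FTC a switch can occur without notice. For distinct unstable eigenvalues, this costs no dwell time.

**Theorem 4.** In Theorem 1, suppose $q\le1$ for every state matrix in $\mathcal S$. Then a controller that is never told the switch instants achieves (5). The dwell-time assumption can also be weakened. It is enough that, for a known $H$, any $H$ consecutive steps contain $\tau$ consecutive steps on which $B_t$ is constant. The constant $C$ then depends on $H$.

Dwell time $\tau$ gives this property with $H=2\tau$. So does, with a larger $H$, any average dwell time $\tau_a>\tau-1$. Indeed, a window of $H$ steps with at most $N_0+H/\tau_a$ switches has a constant piece longer than $\tau-1$ once $H$ is large. Thus, under the hypotheses of Corollary 1(b), an MTD scheme can move to fresh generic actuators at any average rate below $1/(\tau_1(A)-1)$. By Theorem 2, it cannot in general do so at that rate.

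Only the local controller changes. For $q=1$ and $\beta>0$, write $r=r_1$, $h=h_1$ and $\ell=r-m_0$, so that $\ell+h=\tau$. Inputs are supported on the first $r$ actuators. The controller stores a plan $\pi_t\in(\mathbb R^r)^h$, initially zero, and omits all data from before its start. At time $t$:

1. Choose $\hat B_t$ to minimize, over $B\in\mathcal B_0$,
$$\beta^2\|B_{[m_0]}-(B_t)_{[m_0]}\|_F^2+\sum_{i=t-\ell}^{t-1}\|x_{i+1}-A_0x_i-Bu_i\|^2.$$
2. Correct the plan:
$$p_t=\pi_t-\mathcal C_1(\hat B_t)^\dagger\big(\Pi_1A_0^hx_t+\mathcal C_1(\hat B_t)\pi_t\big).$$
Write $p_t=(p_t^1,\dots,p_t^h)$.
3. Choose a unit vector $f_t\in\mathbb R^r$ orthogonal to $e_1,\dots,e_{m_0}$ and to the last $\ell-1$ inputs, with $f_t^\top p_t^1\ge0$. If $\ell=0$, take $f_t=0$.
4. Apply $u_t=p_t^1+\varepsilon\beta f_t$, and set $\pi_{t+1}=(p_t^2,\dots,p_t^h,0)$.

The constant $\varepsilon>0$ is chosen in the proof.

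## VII. Numerical Values

The table evaluates Corollary 1(b) for 100 distinct unstable eigenvalues and $m_0=0$. The last row is the time needed to identify all active actuators and then cancel the unstable modes.

| Active actuators $m$ | 1 | 2 | 5 | 10 | 50 | 100 |
|---|---|---|---|---|---|---|
| Critical dwell time | 101 | 52 | 25 | 20 | 20 | 20 |
| $m+\lceil100/m\rceil$ | 101 | 52 | 25 | 20 | 52 | 101 |

For $m=100$, knowing $m_0=5,10,20,100$ actuators lowers the critical dwell time to $15,10,5,1$, respectively.

For repeated eigenvalues, take degrees $(16,1,\dots,1)$ with $q=m=10$ and $m_0=0$. Formula (2) gives 11. Identifying the actuators and cancelling all 25 modes within one epoch would take 13 steps. The saving comes from spreading the cancellation over several epochs.

## VIII. Summary and Conclusion

For time-triggered switching among generic actuators, and a state matrix with no eigenvalue on the unit circle, the critical dwell time is given by (2). It depends on the Jordan structure of the unstable modes and not on their magnitudes. For distinct unstable eigenvalues and enough actuators, it is $\lceil2\sqrt{n_u}\rceil$, whether or not the switch instants are known.

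The constants in (5) come from compactness arguments and may be very large, and we make no claim of computational efficiency. Three questions remain open: the best gain at a given dwell time, the threshold for repeated eigenvalues with unannounced switches, and the threshold for almost sure stability of randomized controllers against a sequence fixed in advance.

## Appendix A. Further Analysis

### A. Proof of Lemma 1

As a module over $\mathbb R[s]$, the space $Y$ is $\bigoplus_i\mathbb R[s]/(\psi_{\max(i,j)})$. Summand $i$ has dimension $a_i=\min(d_i,d_j)$, and the minimal polynomial of $\bar A$ is $\psi_j$.

(a) The subspace $Z=\psi_{r+1}(\bar A)Y$ contains $X_{j+1}/X_j$, because $\psi_{r+1}$ divides $\psi_{j+1}$. Its dimension is $\sum_{i\le r}(a_i-d_{r+1})$. Modulo $Z$, each column of $G$ generates at most $d_{r+1}$ dimensions. The total is at most $D_{j,r}$.

(b) By (a) and the genericity of maximal rank, one example suffices. We use Rosenbrock's structure theorem [15]. It states that a controllable pair with controllability indices $k_1\ge\dots\ge k_r$ can be given, by state feedback, any chain of invariant factors whose degrees $a_1\ge\dots\ge a_r$ satisfy $\sum_{i\le l}a_i\ge\sum_{i\le l}k_i$ for all $l$, with equality at $l=r$.

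Take indices that sum to $D_{j,r}$ and differ by at most one. They satisfy these inequalities, and $k_1\le h$. Feedback does not change the $h$-step reachable space. After a similarity we obtain $G$ for which $\mathcal K_h(G)$ is the sum of the first $r$ summands.

(c) We claim that $Y/\mathcal K_\infty(G)$ has minimal polynomial $\psi_j$. Otherwise some irreducible factor $\varphi$ of $\psi_j$ satisfies $(\psi_j/\varphi)(\bar A)Y\subset\mathcal K_\infty(G)$. The left side contains a copy of $(\mathbb R[s]/(\varphi))^j$, which needs $j$ generators. Over a principal ideal domain, a submodule of a module with $r$ generators needs at most $r$. This contradicts $r<j$.

Hence $\bar A^\top$ has minimal polynomial $\psi_j$ on $\mathcal K_\infty(G)^\perp$. Some vector $v$ of that space has the same minimal polynomial. ∎

### B. Sufficiency

**Proof of Lemma 2.** The case $\beta=0$ is trivial, so scale to $\beta=1$ and take $\omega\le1$. By causality we may assume $\|w_i'\|\le\omega$ for all $i$. If $q=0$, then $A_0$ is stable and the claim follows.

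Otherwise put $y=\Pi_1x$. Since $X_1\subset X_j$, step 3 depends on $x$ only through $y$. When the first cycle begins, $\|y\|\le C_1$ for a constant $C_1\ge1$ independent of $\omega$.

Consider a cycle with zero disturbance and exact estimates of the columns used. If slot $j$ starts in $X_{j+1}$, the state after the tests lies in the invariant subspace $\mathcal K_\infty(B_{[r_j]})+X_{j+1}$. By (3), $\Pi_jA_0^{h_j}x$ lies in the range of $\mathcal C_j(B)$. So the slot ends in $X_j$, and the cycle ends with $y=0$.

In general, the columns used are estimated to within $2\sqrt m\,\omega$. The map $\mathcal C_j(\cdot)^\dagger$ is continuous on $\mathcal B_0$, because the rank is constant there. For each of the finitely many patterns of slot lengths, the inputs and the final $y$ of a cycle are continuous in the initial $y$, the true matrices, the estimates and the disturbances. All of these range over compact sets. Hence, for small $\omega$, a cycle that starts with $\|y\|\le C_1$ ends with $\|y\|\le1$.

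By induction, $y$ and $u$ are uniformly bounded. The spectral component of $x$ in $X_1$ obeys a stable recursion with bounded forcing, so it is bounded too. The first input is bounded on any plant, because $\hat B\in\mathcal B_0$. ∎

**Proof of Theorem 1.** Genericity follows from Lemma 1(b).

For (5), first take $\rho=1$. Fix a horizon, and let $\bar w$ be the largest disturbance norm before it. By the last statement of Lemma 2, the applied input always satisfies (4) for the current candidate and level. A restart therefore raises the level from $\beta$ to at most $C_2(\beta+\bar w)$.

Consider a candidate with $\|A-A_0\|<\delta$, started at a level $\beta\ge2\bar w/\omega$. While it runs, its effective disturbance $w_t'=w_t+(A-A_0)x_t$ satisfies

$$\|w_t'\|\le\bar w+\delta C_0\beta\le\omega\beta.$$

By Lemma 2 it is never abandoned.

The first level that reaches $2\bar w/\omega$, if there is one, is at most a constant times $\|x_0\|+\bar w$. After it, the number of restarts is less than the number of candidates. Thus $\beta\le C(\|x_0\|+\bar w)$ throughout, and (4) gives (5). Undoing the rescaling gives the result for general $\rho$. The same proof applies when the algorithm starts at any later time. ∎

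### C. Necessity

Assume $\tau<\tau_\rho(A)$. By (2) there is $j\le q$ such that

$$r(\tau+m_0-r)<D_{j,r}\qquad\text{for }\max(j,m_0)\le r\le m. \tag{7}$$

Let $\Pi:\mathbb R^n\to Y=\mathbb R^n/X_j$ be the quotient map. Fix $\rho'<\rho_1<\rho$. All eigenvalues of $\bar A$ have modulus at least $\rho$, so we can choose coordinates on $Y$ in which $\|\bar Ay\|\ge\rho_1\|y\|$.

For $1\le r\le\min(m,m_0+\tau)$, put $h(r)=\tau-\max(r-m_0,0)$. This is the time left in an epoch once $r$ columns can be known. Since $D_{j,r}/r$ is nonincreasing in $r$, (7) gives

$$r\,h(r)<D_{j,r}\qquad\text{whenever }r\ge j. \tag{8}$$

The key lemma says that one more column is almost useless with a probability that is uniform in the target.

**Lemma 3.** Fix such an $r$ and put $h=h(r)$. There is an open set $\mathcal V_r\subset Y^{r-1}$ of full measure with the following property. For every compact $\mathcal N\subset\mathcal V_r$ and every $\theta\in(0,1)$, there is $p>0$ such that

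$$\mathbb P\Big[\operatorname{dist}\big(z,\mathcal K_h([G,g])\big)\ge\theta\operatorname{dist}\big(z,\mathcal K_h(G)\big)\Big]\ge p$$

for all $G\in\mathcal N$ and $z\in Y$, where $g$ is standard Gaussian in $Y$.

*Proof.* The case $h=0$ is trivial. Replacing $h$ by $\min(h,d_j)$ changes no reachable space, so assume $1\le h\le d_j$.

Let $\mathcal U\subset Y^r$ be the set on which both $\dim\mathcal K_h$ and $\dim\mathcal K_\infty$ are maximal. Its complement is a proper algebraic set. Let $\mathcal V_r$ be its projection on the first $r-1$ columns, which is open and has full measure.

*Step 1: one annihilator.* Fix $G\in\mathcal V_r$, and choose $g_1$ with $[G,g_1]\in\mathcal U$. Let $O(v)$ be the matrix with rows $v^\top\bar A^i$, $0\le i<h$. We claim that some $v_1\perp\mathcal K_h([G,g_1])$ has $\operatorname{rank}O(v_1)=h$.

For $r<j$ this is Lemma 1(c). For $r\ge j$, Lemma 1(b) and (8) give

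$$\dim\mathcal K_\infty([G,g_1])=D_{j,r}>rh.$$

So some $v_1$ annihilates $\mathcal K_h([G,g_1])$ but not $\mathcal K_\infty([G,g_1])$. If the rows of $O(v_1)$ were dependent, they would span all the rows $v_1^\top\bar A^i$, $i\ge0$. Then $v_1$ would annihilate $\mathcal K_\infty([G,g_1])$, a contradiction.

*Step 2: a dense set of annihilators.* Put $W=\mathcal K_h(G)$. For $v\in W^\perp$ define

$$g(v)=g_1-O(v)^\top\big(O(v)O(v)^\top\big)^{-1}O(v)g_1.$$

This is a rational function of $v$. It is defined at $v_1$, and $g(v_1)=g_1$. Hence, for $v$ outside a proper algebraic subset of $W^\perp$, it is defined and $[G,g(v)]\in\mathcal U$. Moreover $O(v)g(v)=0$, so $v\perp\mathcal K_h([G,g(v)])$.

Given a unit vector $z\in W^\perp$, choose such a $v$ close to $z$. Then

$$\operatorname{dist}\big(z,\mathcal K_h([G,g(v)])\big)\ge\frac{v^\top z}{\|v\|}>\theta. \tag{9}$$

*Step 3: uniformity.* The subspace $\mathcal K_h$ varies continuously on $\mathcal U$. So the distance in (9) exceeds $\theta$ for all nearby $(G,z)$ and all $g$ in a ball around $g(v)$. The set

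$$\{(G,z):G\in\mathcal N,\ \|z\|=1,\ z\perp\mathcal K_h(G)\}$$

is compact, so finitely many of these neighborhoods cover it. Let $p$ be the least Gaussian measure of the corresponding balls. A general $z$ reduces to this case by projecting on $W^\perp$ and scaling. ∎

**Proof of Theorem 2.** Consider one epoch, with times $0,\dots,\tau$, and put $y_t=\Pi x_t$. Complete $\Pi$ to an invertible map $(\Pi,\Pi')$. Draw $B$ so that $\Pi B$ and $\Pi'B$ are independent standard Gaussian matrices. Condition on the past, the controller's seed and $\Pi'B$. Choose $\theta\in(0,1)$ with $\theta^m\rho_1^\tau\ge(\rho')^\tau$.

We expose $\Pi B$ along orthonormal directions $\phi_1,\phi_2,\dots$ in $m_0+\tau$ moves, writing $g_i=\Pi B\phi_i$.

- The first $m_0$ moves take no time and expose $\phi_i=e_i$.
- Each later move is one time step and reveals $w_t$. If fewer than $m$ directions are exposed, it also exposes one more, chosen so that $u_t$ lies in the span of the exposed directions.

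The controller's observations are determined by what has been revealed. Each $\phi_i$ is chosen before $g_i$ is seen. By rotation invariance, $g_i$ is therefore standard Gaussian given the earlier moves.

At time $t$, with $r$ directions exposed, define

$$V=\operatorname{dist}\big(\bar A^{\tau-t}y_t,\ \mathcal K_{\tau-t}([g_1,\dots,g_r])\big).$$

This is the smallest terminal norm reachable, without disturbance, using the exposed directions. It starts at $\|\bar A^\tau y_0\|$ and ends at $\|y_\tau\|$.

Take a time step that exposes $g=g_r$. Put $h=\tau-t-1=h(r)$ and $G=[g_1,\dots,g_{r-1}]$. Then $\bar A^hy_{t+1}=z+\zeta$, where

$$z=\bar A^{h+1}y_t+\sum_{i<r}(\phi_i^\top u_t)\bar A^hg_i,\qquad \zeta=\bar A^h\big((\phi_r^\top u_t)g+\Pi w_t\big).$$

The vector $z$ is known before the move and lies in $\bar A^{h+1}y_t+\mathcal K_{h+1}(G)$. Therefore

$$\operatorname{dist}(z,\mathcal K_h(G))\ge\operatorname{dist}(z,\mathcal K_{h+1}(G))=V.$$

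If $G\in\mathcal N$, Lemma 3 gives $\operatorname{dist}(z,\mathcal K_h([G,g]))\ge\theta V$ with conditional probability at least $p$.

The map $(g,w_t)\mapsto(-g,-w_t)$ preserves the law and the subspace $\mathcal K_h([G,g])$, and it reverses $\zeta$. By convexity, at least one of $z\pm\zeta$ is as far from this subspace as $z$ is. So the new value of $V$ is at least $\theta$ times the old one with conditional probability at least $p/2$. This bound does not depend on the size of $u_t$.

The first $m_0$ moves are handled in the same way, with $h=\tau$, $z=\bar A^\tau y_0$ and $\zeta=0$. In a move that exposes nothing, the symmetry argument alone shows that $V$ does not decrease, with conditional probability at least $1/2$.

We now chain the moves. Suppose that all moves so far succeed with probability at least $a>0$, where $a$ does not depend on the controller or the conditioning. The matrix $G$ is standard Gaussian under every controller. Choose a compact $\mathcal N\subset\mathcal V_r$ of Gaussian measure at least $1-a/2$. Then all moves including the next succeed with probability at least $ap/4$, or $a/2$ if nothing is exposed. By induction there is a uniform $\alpha>0$ with

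$$\mathbb P\big[\|y_\tau\|\ge\theta^m\|\bar A^\tau y_0\|\big]\ge2\alpha.$$

On this event, $\|y_\tau\|\ge(\rho')^\tau\|y_0\|$.

Choose a compact $\mathcal B\subset\mathcal G$ of probability at least $1-\alpha$, and let $\mu$ be the law of $B$ conditioned on $\mathcal B$. Under $\mu$, the event has probability at least $\alpha$. Iterating over epochs proves (b). In case (a), the set of successful $B\in\mathcal B$ is nonempty in every epoch, and we choose the matrices recursively. ∎

**Proof of Corollary 1.** Without eigenvalues on the unit circle, $\tau_\rho(A)$ is constant for $\rho$ near 1. Part (a) follows from Theorem 1 with $\rho<1$ and Theorem 2 with $1<\rho'<\rho$.

In (b), $q=1$ and $D_{1,r}=n_u$. For every $r$ we have $r+\lceil n_u/r\rceil\ge\lceil2\sqrt{n_u}\rceil$. For $r=\lceil\sqrt{n_u}\rceil$, both sides equal $2r-1$ if $n_u\le r(r-1)$, and $2r$ otherwise.

In (c), $\tau\ge\tau_\rho(A)$ holds exactly when at most $k$ eigenvalues have modulus at least $\rho$. This is the condition $\rho>|\lambda_{k+1}|$. ∎

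**Proof of Corollary 2.** Part (a) is Theorem 1. For (b), schedule $\lfloor M/m\rfloor$ disjoint groups of actuators in turn. Take the groups from Theorem 2(a) with $\rho'>1$, and note that $\Pi x_0\ne0$ for almost every $x_0$. ∎

## Appendix B. Supplementary Proofs

**Proof of Theorem 4.** It suffices to prove Lemma 2 for the modified local controller. Take $q=1$, $\beta=1$ and $\xi_t=(\Pi_1x_t,\pi_t)$. Then

$$\xi_{t+1}=F(B_t,\hat B_t)\xi_t+\zeta_t,\qquad\|\zeta_t\|\le b\varepsilon+\omega,$$

where $b=\max_{B\in\mathcal B_0}\|B\|$. The matrix $F$ is continuous on $\mathcal B_0^2$ and does not depend on $\varepsilon$. Let $\Gamma\ge1$ bound its norm.

We first show that $F(B,B)^h=0$. With an exact estimate and no forcing, the corrected plan satisfies $\Pi_1A_0^hx_t+\mathcal C_1(B)p_t=0$. Multiplying by the map that $A_0$ induces on the quotient gives $\Pi_1A_0^hx_{t+1}+\mathcal C_1(B)\pi_{t+1}=0$. So all later corrections vanish and the plan is executed unchanged. After $h$ steps, both $\Pi_1x$ and $\pi$ are zero.

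Fix $\varepsilon\in(0,1]$ with $b\varepsilon\le1/(4H\Gamma^H)$, and require $\omega\le1/(4H\Gamma^H)$. Suppose $\|\xi\|\le1$ at the start of a block of $H$ steps. Throughout the block, $\|\xi_t\|\le\Gamma^H+1$, so the inputs are bounded independently of $\omega$.

The block contains $\ell+h$ consecutive steps with a constant matrix $B$. For $t$ among the last $h$ of them, put

$$U=[e_1,\dots,e_{m_0},u_{t-\ell},\dots,u_{t-1}]\in\mathbb R^{r\times r}.$$

By step 3, each input column is at distance at least $\varepsilon$ from the span of the earlier columns. Thus $|\det U|\ge\varepsilon^\ell$, and $\|U^{-1}\|$ is bounded independently of $\omega$. The minimization in step 1 gives $\|(\hat B_t-B)_{[r]}U\|_F\le2\sqrt\ell\,\omega$.

The matrix $F$ depends only on the first $r$ columns of its arguments. So, for small $\omega$, the product of these $h$ matrices $F(B,\hat B_t)$ has norm at most $1/(2\Gamma^H)$. The block then ends with

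$$\|\xi\|\le\tfrac12+H\Gamma^H(b\varepsilon+\omega)\le1.$$

Induction bounds $\xi$ and $u$. The stable component and the first input are bounded as before. ∎

**Proof of Theorem 3(a).** By (3), the pairs in $\mathcal S$ are stabilizable. The Riccati solution $P$ and the gain $K_*=-(R+B^\top PB)^{-1}B^\top PA$ are smooth on the set of stabilizable pairs, hence bounded and Lipschitz on $\mathcal S$. The rank assumptions give $K_*K_*^\dagger=I$, with $K_*^\dagger$ bounded on $\mathcal S$. Write $z_t=(x_t,u_t)$, and take $T$ large.

*Step 1: decomposition.* Summing the Bellman identity within each epoch gives

$$\mathrm{Reg}_T\le C\,\mathbb E\sum_{t<T}\|u_t-K_*(A,B_t)x_t\|^2+C(n_s+1)\,\mathbb E\max_{t<T}\|x_t\|^2. \tag{10}$$

During exploration, (5) applies with disturbance $w_t+B_t\eta_t$. Together with step 4 of Algorithm 2 and the boundedness of the gains, it gives on every sample path

$$\max_{t<T}\|z_t\|\le C\Big(L+\max_{t<T}\|w_t\|+\max_{t<T}\|\eta_t\|\Big).$$

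So the second term of (10) is $O((n_s+1)L^2)$. By Cauchy–Schwarz, an event of probability at most $T^{-4}$ contributes $O(1)$ to the first.

*Step 2: a good event.* Draw $\eta_t$ for all $t$. Put $\bar z_t=(x_t,\bar u_t)$ during exploration and $\bar z_t=0$ otherwise. Let $\mathcal E$ be the event that $\|w_t\|,\|\eta_t\|\le C\sqrt L$ for all $t<T$, and that on every interval $I\subset[0,T)$ the sums of

$$w_tz_t^\top1_{\{\|z_t\|\le L\}},\qquad\eta_t\bar z_t^\top1_{\{\|\bar z_t\|\le L\}},\qquad w_tw_t^\top-\sigma^2I_n,\qquad\eta_t\eta_t^\top-I_m$$

have norm at most $CL^2\sqrt{|I|}$. The sub-Gaussian martingale bound, Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-T^{-4}$. We work on $\mathcal E$.

*Step 3: estimation.* Let $I$ be an exploration or a phase with $|I|\ge\ell_0$, on which $\|z_t\|,\|\bar z_t\|\le L$. Expanding $x_{t+1}=[A,B]z_t+w_t$ gives

$$\sum_{t\in I}x_tx_t^\top\succeq\big(\sigma^2(|I|-1)-CL^2\sqrt{|I|}\big)I_n\succeq\tfrac12\sigma^2|I|\,I_n.$$

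For an exploration and a unit vector $(a,b)\in\mathbb R^n\times\mathbb R^m$, the sum $\sum_{t\in I}(a^\top x_t+b^\top u_t)^2$ is at least each of

$$\|b\|^2|I|-CL^2\sqrt{|I|}\qquad\text{and}\qquad\big(\tfrac14\sigma^2\|a\|^2-L^2\|b\|^2\big)|I|.$$

The first bound comes from expanding $u_t=\bar u_t+\eta_t$. The second uses $(s+s')^2\ge s^2/2-s'^2$. Use the first when $\|b\|^2\ge\sigma^2/(16L^2)$, and the second otherwise. Since $|I|\ge L^9$, the smallest eigenvalue of $\sum_Iz_tz_t^\top$ is at least $c|I|/L^2$. Hence both kinds of regression have error at most

$$CL^4/\sqrt{|I|}. \tag{11}$$

In exploitation,

$$\hat B_{i+1}-B=\big(\hat M-(A+BK_i)+A-\hat A\big)K_i^\dagger.$$

Projection on $\mathcal S$ at most doubles an error. So, as long as the norm bounds have held,

$$\|K_i-K_*(A,B)\|^2\le CL^8\Big(\frac1{2^i\ell_0}+\frac1\Lambda\Big). \tag{12}$$

Whenever an epoch has an exploitation phase, the definition of a long epoch gives

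$$\Lambda\ge\max(\ell_0,\ell'/2). \tag{13}$$

Thus the right side of (12) is $O(1/L)$. The optimal closed loops are uniformly stable on $\mathcal S$, so $\|(A+BK_i)^t\|\le C\gamma^t$ for a fixed $\gamma\in[\rho,1)$.

*Step 4: the norm bounds hold.* Divide time into pieces, namely maximal runs of Algorithm 1 and exploitation phases. If the bounds hold before a piece that starts at $s$, then (5) or Step 3 gives, on that piece,

$$\|z_t\|+\|\bar z_t\|\le C\big(\gamma^{t-s}\|x_s\|+\sqrt L\big).$$

A piece of length at least $\ell_0$ that starts with $\|x_s\|\le L$ therefore ends with $\|x\|\le2C\sqrt L$. A shorter piece is either the last piece or the last phase of an epoch. In the second case the next piece is a run of Algorithm 1, which has length at least $\ell_0$ unless it is last. So at most two short pieces are consecutive.

By induction, $\|z_t\|+\|\bar z_t\|\le C'\sqrt L\le L$ throughout. In particular, step 4 of Algorithm 2 is never triggered on $\mathcal E$.

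*Step 5: summation.* Successive long explorations at least double in length. So there are at most $(n_s+1)\ell_0+2\lceil\sqrt T\rceil$ exploration steps, and each contributes $O(L)$ to (10). An epoch of length $\ell$ has $O(L)$ phases. By (12) and (13), they contribute at most

$$CL^9(L+\ell/\Lambda)\le C'L^9(L+\ell/\sqrt T).$$

Summing over epochs proves the bound. ∎

**Proof of Theorem 3(b).** Apply Theorem 2 to $A_0$, with $\rho=\rho_0$ and $\rho'=\rho_0/2$. Take for $\mathcal G$ the matrices $B$ of rank $m$ for which $(A_0,B)$ is $(\tau^*,\rho_0)$-regular. For large $\kappa$, the pairs $(\kappa A_0,B)$ are then $(\tau^*,\tfrac12)$-regular. So the hypotheses of (a) hold at $\tau^*$, and $J_*$ is bounded on $\{\kappa A_0\}\times\mathcal B$.

The variables $\kappa^{-t}x_t$ and $\kappa^{-t-1}u_t$ obey (1) with state matrix $A_0$ and independent symmetric disturbances. Theorem 2(b) gives

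$$\mathbb E\|\Pi x_{n_s\tau}\|^2\ge\big(\alpha(\kappa\rho')^{2\tau}\big)^{n_s}\|\Pi x_0\|^2.$$

The constant $\alpha$ does not depend on $\kappa$, so the base is at least 2 for large $\kappa$. Since $Q\succ0$, the regret bound holds on average over the input matrices whenever $\Pi x_0\ne0$. It therefore holds for some fixed sequence. ∎
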